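\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\trp{{\sf T}}
\newcommand\eop{\hfill$\Box$\par\medskip}
\newcommand\pf{\noindent{\bf Proof.}\ }
\newcommand\nst{n_{\rm st}}
\newcommand\thb{\overline{\theta}}
\newcommand\LS{\widehat{\theta}}
\newcommand\cX{{\cal X}}
\newcommand\cF{{\cal F}}
\newcommand\cE{{\cal E}}
\newcommand\R{\mathbb{R}}
\newcommand\Prob{\mathbb{P}}
\newcommand\E{{\rm E}}
\newcommand\tr{{\rm tr}\,}
\newcommand\la{\langle}
\newcommand\ra{\rangle}
\newcommand\eps{\varepsilon}

\begin{document}
\title{Sharp rates of normal approximation for least squares estimators in the adaptive Wynn algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Freise, Gaffke, and Schwabe \cite{FGS} proved that, under `saturated identifiability', least squares estimators in the adaptive Wynn algorithm are strongly consistent and asymptotically normal. This paper determines the speed of both convergences when the algorithm is driven by least squares and the errors are homoscedastic with bounded conditional moments. A law of the iterated logarithm holds. On any compact experimental region the error of the normal approximation, uniformly over convex sets, is $O(n^{-1/4})$. An example with normal errors shows that the exponent $1/4$ cannot be increased. If the locally D-optimal design is nondegenerate and the third moment of the errors is constant, the error has the classical order $n^{-1/2}$, with no logarithmic factor.
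\end{abstract}

\section{Introduction}
The adaptive Wynn algorithm runs the iteration of Wynn \cite{Wynn} for D-optimal design with the unknown parameter replaced by its latest estimate. Pronzato \cite{Pronzato} analysed it on finite experimental regions. Freise, Gaffke, and Schwabe obtained strong consistency and asymptotic normality on compact regions, for maximum likelihood in generalized linear models \cite{FGS-GLM} and for least squares under saturated identifiability \cite[Theorems 3.1 and 3.2]{FGS}. Limit theorems of the same kind were later proved for a batch version \cite{FGS-p}, and by Li and Zhao \cite{LiZhao} for other criteria and finitely many experiments. These theorems do not say how accurate the normal approximation is. The higher order expansions of Woodroofe \cite{Woodroofe} and Woodroofe and Coad \cite{WC} for sequential designs concern probabilities averaged over the parameter. Here the error is bounded at a fixed parameter point.

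Let $\mu(x,\theta)$, $x\in\cX$, $\theta\in\Theta$, be the mean response and let $f_\theta:\cX\to\R^p$ be given functions. A design $\xi$, that is, a finitely supported probability measure on $\cX$, has the information matrix $M(\xi,\theta)=\int f_\theta f_\theta^\trp\,{\rm d}\xi$. We impose the following conditions.
\begin{itemize}
\item[(B1)] $\cX$ is a compact metric space, $\Theta\subseteq\R^p$ is compact, and the true point $\thb$ is interior to $\Theta$.
\item[(B2)] $\mu(x,\theta)$ and $f_\theta(x)$ are continuous in $(x,\theta)$, and each $f_\theta(\cX)$ spans $\R^p$.
\item[(B3)] In a neighbourhood of $\thb$, $\mu(x,\cdot)$ has gradient $f_\theta(x)$ and a Hessian $\nabla^2\mu(x,\theta)$ which is continuous in $(x,\theta)$ and Lipschitz in $\theta$, uniformly in $x$.
\item[(SI)] Two parameter points whose mean responses agree at $p$ distinct points of $\cX$ are equal.
\end{itemize}
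\underline{Adaptive Wynn algorithm.} Let $\xi_n$ be the empirical distribution of the design points $X_1,\ldots,X_n$, and let $Y_i$ be the response at $X_i$.
\begin{itemize}
\item[(o)] Start with nonrandom $X_1,\ldots,X_{\nst}$ making $M(\xi_{\nst},\theta)$ nonsingular for every $\theta$.
\item[(i)] For $n\ge\nst$, with ties broken in any measurable way, put
\begin{gather*}
\LS_n=\arg\min_{\theta\in\Theta}\sum_{i=1}^n\bigl(Y_i-\mu(X_i,\theta)\bigr)^2,\\
X_{n+1}=\arg\max_{x\in\cX}d_n(x),\qquad
d_n(x)=f_{\LS_n}^\trp(x)\,M^{-1}(\xi_n,\LS_n)\,f_{\LS_n}(x).
\end{gather*}
\end{itemize}
The responses are $Y_i=\mu(X_i,\thb)+e_i$, and for some filtration $(\cF_i)$ the following holds.
\begin{itemize}
\item[(A1)] $Y_i$, $\LS_i$, and $X_{i+1}$ are $\cF_i$-measurable.
\item[(A2)] $\E(e_i|\cF_{i-1})=0$, $\E(e_i^2|\cF_{i-1})=\sigma^2>0$, and $\E(|e_i|^q|\cF_{i-1})\le c_q$ for every $q\ge1$, with nonrandom $\sigma$ and $c_q$.
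\end{itemize}
All of these conditions are in force throughout. Compared with \cite{FGS}, they add the Lipschitz bound in (B3), the constant variance and the higher moments in (A2), and the use of least squares inside the algorithm.

Let $M_*$ be the information matrix of a locally D-optimal design at $\thb$, and let $d(x)=f_{\thb}^\trp(x)M_*^{-1}f_{\thb}(x)$. By the equivalence theorem \cite{KW}, $d\le p$, with equality on the support of the design. The next condition is assumed only where stated.
\begin{itemize}
\item[(ND)] Some locally D-optimal design $\xi^*$ at $\thb$, with support $z_1,\ldots,z_\nu$, is `nondegenerate': the matrices $f_{\thb}(z_j)f_{\thb}^\trp(z_j)$ are linearly independent, and for some constant $C$ and all $x\in\cX$,
\[
\min_j\Bigl(|f_{\thb}(x)-f_{\thb}(z_j)|^2+|\nabla^2\mu(x,\thb)-\nabla^2\mu(z_j,\thb)|^2\Bigr)\le C\bigl(p-d(x)\bigr).
\]
\end{itemize}
Here $|\cdot|$ is the Euclidean norm of a vector, matrix, or tensor, and $\la\cdot,\cdot\ra$ will be the corresponding inner product.

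Theorem \ref{lil} gives the exact almost sure rate of $\LS_n$. The main result, Theorem \ref{main}, bounds the error in both central limit theorems of \cite{FGS} by $Cn^{-1/4}$, and by $Cn^{-1/2}$ under (ND) and a constant third moment. Theorem \ref{sharp} shows that the exponent $1/4$ is exact. Thus the feedback can slow the normal approximation even when the errors are normal.

General martingale bounds do not give these rates. If the normalized quadratic variation deviates from its limit by $\epsilon$ in $L^q$, the bound of Haeusler \cite{Haeusler} contains the term $\epsilon^{q/(2q+1)}$, which is optimal by Mourrat \cite{Mourrat}. With the deviations found below, this falls short of $n^{-1/8}$ in general and of $n^{-1/4}$ under (ND). The recent bound of order $n^{-1/2}\log^3n$ for convex sets in \cite{convex} assumes a nonrandom total quadratic variation. Moreover, the Wynn rule is discontinuous in the data, and for $p\ge2$ the conditional covariances of the score increments do not converge. The main new point is that the algorithm balances the information on \emph{every} time window, however short (Lemmas \ref{window} and \ref{nondeg}).

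This is combined with the smoothing and induction method of Bolthausen \cite{Bolthausen}. Conditional variances of blocks appear in Rinott and Rotar \cite{RR}, and dyadic blocks in Dedecker, Merlev\`ede, and Rio \cite{DMR}. The recursion in Lemma \ref{basic}(b) is the usual one for Frank--Wolfe methods; see \cite{LiZhao} for an almost sure rate of the design. Lemma \ref{window} uses the duality between such methods and subgradient descent \cite{Bach}. Lemma \ref{drift} is a drift argument familiar from herding \cite{CWS}.

\section{Auxiliary results}
Divide the responses by $\sigma$, take $\sigma^{-1}M_*^{1/2}(\theta-\thb)$ as the parameter, and replace $f_\theta$ by $M_*^{-1/2}f_\theta$. The design points are unchanged. So in all proofs $\thb=0$, $\sigma=1$, and the optimal information matrix is $I$. Write $\theta_k=\LS_k$ for $k\ge\nst$, $\theta_k=0$ otherwise, and
\begin{gather*}
a(x)=f_0(x),\quad A(x)=a(x)a^\trp(x),\quad \eps(x)=p-\tr A(x)\ge0,\\
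M_k=M(\xi_k,0),\quad \widehat M_k=M(\xi_k,\theta_k),\quad \Delta_k=M_k-I,\\
R_k=\sum_{i\le k}(A_i-I)=k\Delta_k,\quad S_k=\sum_{i\le k}e_ia_i,\quad H_k=\sum_{i\le k}e_i\nabla^2\mu(X_i,0),
\end{gather*}
where $a_i,A_i,\eps_i$ are the values at $X_i$. Whenever $k$ and $l$ occur together, $0\le k<l$ and $m=l-k$.

The positive constants $C,c$ and those in $O(\cdot)$ are nonrandom and independent of the time indices. We write $V=O_*(b)$ if $\|V\|_q\le C_qb$ for every $q\ge1$, where $\|\cdot\|_q$ is the $L^q$ norm. Such bounds can be added and multiplied. By Burkholder's inequality $S_l-S_k$ and $H_l-H_k$ are $O_*(m^{1/2})$, also conditionally on $\cF_k$.

A sequence of events is \emph{negligible} if the probabilities decrease faster than every power of the index. The last index at which such an event occurs has finite moments of all orders. Since all our variables are $O_*$ of some power of the index, negligible events can be ignored in $O_*$ bounds.

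We use one result of \cite{FGS}, namely Step 2 of the proof of Theorem 3.1 there. For every $\varrho>0$ there are $c_\varrho>0$ and $n_\varrho$ such that on every path
\begin{equation}\label{sep}
\sum_{i\le k}\bigl(\mu(X_i,\theta)-\mu(X_i,0)\bigr)^2\ge c_\varrho k\qquad(k\ge n_\varrho,\ \theta\in\Theta,\ |\theta|\ge\varrho).
\end{equation}
The constants constructed in that proof depend only on the model and on $\nst$.

\begin{lemma}\label{start}
There is $\lambda\in(0,1]$ such that for every sufficiently small $\varrho>0$ the following holds. For some random integer $N\ge\nst$ with $N=O_*(1)$, and all $k\ge N$,
\[
|\theta_k|<\varrho,\qquad \sum_{i\le k}|e_i|\le2k,\qquad |H_k|\le\varrho k,\qquad M(\xi_k,\theta)\ge\lambda I\ \mbox{ for }|\theta|\le\varrho.
\]
\end{lemma}
\pf The second and third inequalities fail only on negligible events. Choose a finite $c_\varrho/16$-net of the functions $\mu(\cdot,\theta)$ in the supremum norm. Burkholder's inequality at its members and $\sum_{i\le k}|e_i|\le2k$ give
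\[
\sup_{\theta\in\Theta}\Bigl|\sum_{i\le k}e_i\bigl(\mu(X_i,\theta)-\mu(X_i,0)\bigr)\Bigr|\le c_\varrho k/4
\]
outside negligible events. By (\ref{sep}), any $\theta$ with $|\theta|\ge\varrho$ then has a larger sum of squares than $0$. So the first three inequalities hold from a time $N_0=O_*(1)$ on.

Let $\kappa=\min_{\theta,|v|=1}\max_x(v^\trp f_\theta(x))^2>0$, and let $\alpha\in(0,1]$ be specified below. Take $\varrho$ so small that $|M(\xi,\theta)-M(\xi,0)|\le\alpha/2$ and $|f_\theta(x)-a(x)|^2\le\alpha$ for all $\xi$, $x$, and $|\theta|\le\varrho$. For $k\ge N_0$ let $\lambda_k,\widehat\lambda_k$ be the least eigenvalues of $M_k,\widehat M_k$, and put $f=f_{\theta_k}(X_{k+1})$. The selection rule gives $f^\trp\widehat M_k^{-1}f\ge\kappa/\widehat\lambda_k$. Since $M_k+\alpha I\le(1+2\alpha/\widehat\lambda_k)\widehat M_k$,
\begin{equation}\label{reg}
\la(M_k+\alpha I)^{-1},A_{k+1}\ra\ge\tfrac12f^\trp(M_k+\alpha I)^{-1}f-1\ge\frac{\kappa}{6(\lambda_k+\alpha)}-1 .
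\end{equation}
Put $h_k=-\log\det(M_k+\alpha I)\le p\log(1/\alpha)$. Taylor's formula gives
\[
h_{k+1}\le h_k-\frac{\la(M_k+\alpha I)^{-1},A_{k+1}\ra-p}{k+1}+\frac{C_\alpha}{k^2}.
\]
As $\lambda_k+\alpha\le e^{-h_k/p}$, there is $h^*\ge0$, independent of $\alpha$, such that the first numerator is at least $2$ when $h_k\ge h^*$. For $k\ge\max(N_0,C'_\alpha)$, therefore, $h_k$ drops by at least $1/(k+1)$ when $h_k\ge h^*$, and it never rises by more than $1$ in a step. Hence $h_k\le h^*+1$ for $k\ge N:=\lceil C''_\alpha N_0\rceil$. Since $M_k\le pI$, this implies $\lambda_k+\alpha\ge3\lambda:=e^{-h^*-1}(p+1)^{1-p}$. Take $\alpha=\lambda$.\eop

For $k\ge N$ the point $\theta_k$ is a zero of
\begin{equation}\label{score}
\Psi_k(\theta)=\sum_{i\le k}\bigl(Y_i-\mu(X_i,\theta)\bigr)f_\theta(X_i)=S_k-(kM_k-H_k)\theta+\sum_{i\le k}r_i(\theta).
\end{equation}
Here $r_i$ is the Taylor remainder of the $i$-th term, so $r_i(0)=0$ and $|\nabla r_i(\theta)|\le C(1+|e_i|)|\theta|$ by (B3). We fix $\varrho$ so small that
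\begin{equation}\label{inv}
|\Psi_k(\theta)-\Psi_k(\theta')|\ge\tfrac12\lambda k|\theta-\theta'|\qquad(k\ge N,\ |\theta|,|\theta'|\le\varrho).
\end{equation}
The events $\{N>l/2\}$ are negligible and will usually be ignored without mention.

\begin{lemma}\label{basic}\quad\\
(a) $l\theta_l-k\theta_k=O_*(m^{1/2})$, $\theta_l=O_*(l^{-1/2})$, and $\theta_l-\theta_k=O_*(m^{1/2}/l)$ for $k\ge l/2$.\\
(b) $\Delta_l=O_*(l^{-1/4})$ and $\tr\Delta_l=O_*(l^{-1/2})$.\\
(c) $l\theta_l=S_l-R_l\theta_l+O_*(1)=S_l+O_*(l^{1/4})$.
\end{lemma}
\pf (a) By (\ref{inv}), $|\theta_l|\le C|S_l|/l$. For $k\ge l/2$ apply (\ref{inv}) to
\begin{equation}\label{incr}
\Psi_k(\theta_k)-\Psi_k(\theta_l)=(\Psi_l-\Psi_k)(\theta_l)=S_l-S_k+O_*(ml^{-1/2}).
\end{equation}
This proves the last two bounds, and they imply the first.

(b) For $k\ge N$ we have $d_k(x)=\la M_k^{-1},A(x)\ra+O(|\theta_k|)$. Put $h_k=-\log\det M_k$. The maximum of $d_k$ is at least its mean under an optimal design, so
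\[
\la M_k^{-1},A_{k+1}\ra\ge\tr M_k^{-1}-C|\theta_k|\ge p+h_k-C|\theta_k|.
\]
Taylor's formula now gives $(k+1)h_{k+1}\le kh_k+C|\theta_k|+C/k$. Summing from $N$ yields $h_l=O_*(l^{-1/2})$. Finally $h_l\ge-\tr\Delta_l+c|\Delta_l|^2$ and $-\tr\Delta_l\ge0$.

(c) Insert (a) and (b) in (\ref{score}).\eop

Part (b) says that $R_l=O_*(l^{3/4})$. The next lemma gives the same bound on every window, in terms of the length of the window alone.

\begin{lemma}\label{window}
$R_l-R_k=O_*(m^{3/4})$.
\end{lemma}
\pf We need a property of gradient flows. Let $F$ be a finite convex function on a Euclidean space. By \cite[Theorems 3.1 and 3.2]{Brezis}, from every point there starts a Lipschitz curve $v$ with $-v'\in\partial F(v)$ and $(F\circ v)'=-|v'|^2$ almost everywhere. Its speed is nonincreasing and at most the norm of any subgradient at $v(0)$. If $u$ is the essential infimum of the speed on $[0,s]$, convexity gives
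\[
\tfrac12|v(s)-v(0)|^2=\int_0^s\la v'(t),v(s)-v(t)\ra\,{\rm d}t\ge\int_0^s\bigl[F(v(t))-F(v(s))\bigr]{\rm d}t\ge\tfrac12u^2s^2.
\]
Hence
\begin{equation}\label{speed}
|v'(t)|\le|v(s)-v(0)|/s\quad\mbox{for almost all }t\ge s.
\end{equation}

Fix $l$ and put $V_i=l(M_i-M_l)$, so that $R_l-R_k=m\Delta_k-V_k$. By Lemma \ref{basic}(b) it suffices to bound $V_k$ for $k\ge l/2$ on the event $\{N\le l/2\}$. We work on this event and put $V_i=0$ outside it. For $l/2\le i\le l$ and all $x$,
\begin{gather*}
\bigl|ld_i(x)-ld_l(x)+\la V_i,A(x)\ra\bigr|\le\eta_i,\\
\eta_i:=C\bigl(l|\theta_i-\theta_l|+(l-i)|\theta_l|+(|\Delta_i|+|\Delta_l|)|V_i|\bigr).
\end{gather*}
Indeed, the first term of $\eta_i$ allows us to replace $\theta_i$ by $\theta_l$ in $d_i$. With $P_i=M(\xi_i,\theta_l)$ we have $l(P_i^{-1}-P_l^{-1})=-P_i^{-1}\,l(P_i-P_l)\,P_l^{-1}$. The measure $l(\xi_i-\xi_l)$ has total variation at most $2(l-i)$, so the second term allows us to replace $\theta_l$ by $0$ throughout. The third allows us to replace $M_i^{-1}V_iM_l^{-1}$ by $V_i$.

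On the given path define the convex function
\[
F(V)=\max_x\bigl\{ld_l(x)-\la V,A(x)-M_l\ra\bigr\}+|V|^2/(2l).
\]
At $V=V_i$ the point $X_{i+1}$ attains the maximum up to $2\eta_i$. So the bounded matrices $g_i=M_i-A_{i+1}=V_i/l-(A_{i+1}-M_l)$ satisfy, for all $V$,
\begin{equation}\label{sub}
F(V)\ge F(V_i)+\la g_i,V-V_i\ra-2\eta_i,\qquad V_{i+1}=V_i-\frac{l}{i+1}\,g_i.
\end{equation}
Fix an integer $K$ with $9/K\le K^{-3/4}/2$. Let $Km\le l/2$ and $k_0=l-Km$. Let $w$ be the polygon through $V_{k_0},\ldots,V_l$ with velocity $-g_i$ on its $i$-th piece, which has duration $l/(i+1)\in[1,2]$. Let $v$ be the gradient flow of $F$ from $V_{k_0}$; its speed is at most $C$. Adding (\ref{sub}) at $V=v$ to $F(V_i)\ge F(v)-\la v',V_i-v\ra$ gives $\la v'-w',v-V_i\ra\le2\eta_i$ on the $i$-th piece. As $|w-V_i|\le C$ there, integration yields
\[
\sup|v-w|^2\le\Xi^2:=C\sum_{k_0\le i<l}(1+\eta_i).
\]
The polygon reaches $V_{l-m}$ after a time of at least $(K-1)m$, and at most $2m$ remains. By (\ref{speed}) and $V_l=0$,
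\begin{equation}\label{contr}
|V_i|\le2\Xi+\frac{2}{K-1}\bigl(|V_{l-m}|+|V_{k_0}|+\Xi\bigr)\qquad(l-m\le i\le l).
\end{equation}
Fix $q\ge2$ and put $D(m)=\max_{l-m\le i\le l}\|V_i\|_q$. In the sum defining $\Xi^2$ use Lemma \ref{basic} and
\[
C(|\Delta_i|+|\Delta_l|)|V_i|\le|V_i|^2/(K^3m)+C'm(|\Delta_i|^2+|\Delta_l|^2).
\]
This gives $\|\Xi\|_q^2\le K^{-2}D(Km)^2+Cm^{3/2}$, and (\ref{contr}) becomes
\[
D(m)\le(9/K)D(Km)+Cm^{3/4}\qquad(Km\le l/2).
\]
For $Km>l/2$, Lemma \ref{basic}(b) gives $D(m)\le Cm^{3/4}$ directly. Hence the finite number $D^*=\max_{1\le m\le l/2}m^{-3/4}D(m)$ satisfies $D^*\le D^*/2+C$.\eop

\begin{lemma}\label{drift}
Let $G_k$, $k_0\le k\le l$, be points of a Euclidean space with $|G_{k+1}-G_k|\le K$ and $\la G_k,G_{k+1}-G_k\ra\le-c|G_k|+\eta_k$, where $\eta_k\ge0$. Then, with $C$ depending only on $c$ and $K$,
\[
|G_l|\le\max\Bigl\{|G_{k_0}|-\tfrac c2(l-k_0),\ \max_{k_0\le k<l}\bigl[C(1+\eta_k)-\tfrac c2(l-k)\bigr]\Bigr\}.
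\]
\end{lemma}
\pf If $c|G_k|\ge2\eta_k+K^2+c^2$, then $|G_{k+1}|^2\le|G_k|^2-c|G_k|$, and so $|G_{k+1}|\le|G_k|-c/2$. Apply this after the last $k<l$ at which the condition fails, or from $k_0$ if there is none.\eop

Lemma \ref{drift} will be combined with the following consequence of $(y-ch)_+\le y^6/(ch)^5$:
\begin{equation}\label{plus}
y_h=O_*(h^{1/2})\quad\Longrightarrow\quad(y_h-ch)_+=O_*(h^{-2}).
\end{equation}

\begin{lemma}\label{nondeg}
Assume (ND). There are a nonrandom linear map $L$ from $\R^p$ to the symmetric matrices and a constant $c_0>0$ such that, with $\Lambda_l=1+\sum_{h=1}^l(|S_l-S_{l-h}|-c_0h)_+$,
\begin{equation}\label{track}
|R_l-R_k-L(S_l-S_k)|\le C(\Lambda_k+\Lambda_l)+O_*(ml^{-1/2}).
\end{equation}
Here $\Lambda_l=O_*(1)$, so $R_l-R_k=O_*(m^{1/2})$. If $T(x)$ is a polynomial in the entries of $a(x)$ and $\nabla^2\mu(x,0)$, then
\begin{equation}\label{aver}
\Bigl|\sum_{k<i\le l}T(X_i)-m\int T\,{\rm d}\xi^*\Bigr|\le C|R_l-R_k|+O_*(ml^{-1/2}).
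\end{equation}
\end{lemma}
\pf The bound on $\Lambda_l$ follows from (\ref{plus}). Let $z(x)$ be the first $z_j$ attaining the minimum in (ND), and put $\overline A_i=A(z(X_i))$. Then $|A_i-\overline A_i|\le C\sqrt{\eps_i}$. Let $\cE$ be the span of the matrices $A(z_j)-I$, let $\Pi$ be the orthogonal projection onto $\cE$, and put $R_k^\perp=R_k-\Pi R_k$. Since $\sum_j\xi^*(z_j)(A(z_j)-I)=0$ with positive weights, the matrices $A(z_j)-A(z_1)$, $j\ge2$, form a basis of $\cE$, and
\begin{equation}\label{cone}
\min_j\la V,A(z_j)-I\ra\le-c|V|\qquad(V\in\cE).
\end{equation}

\noindent\underline{Step 1.} We show $\Pi R_l=O_*(l^{1/2})$. With $y_k=k|\theta_k|+|R_k|^2/k=O_*(k^{1/2})$ we have, for $k\ge N$,
\[
kd_k(x)=kp-k\eps(x)-\la R_k,A(x)\ra+O(y_k).
\]
Comparing $X_{k+1}$ with the $z_j$ gives $\la R_k,A_{k+1}-I\ra\le-k\eps_{k+1}-c|\Pi R_k|+Cy_k$. Also
\[
|\la R_k^\perp,A_{k+1}-I\ra|=|\la R_k^\perp,A_{k+1}-\overline A_{k+1}\ra|\le C|R_k|\sqrt{\eps_{k+1}}\le k\eps_{k+1}+Cy_k.
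\]
So Lemma \ref{drift} applies to $G_k=\Pi R_k$ with $k_0=N$ and $\eta_k=Cy_k$. Lemmas \ref{basic} and \ref{window} give $y_k\le4y_l+O_*(m^{1/2})$ for $k\ge l/2$, and this is trivial for $k<l/2$. By (\ref{plus}), $|\Pi R_l|\le CN+Cy_l+O_*(1)$. This step has not used the Hessian term in (ND).

\smallskip\noindent\underline{Step 2.} We show $R_l=O_*(l^{1/2})$ and (\ref{aver}). Let $k\ge N$. From (ND),
$f_\theta(x)=a(x)+\nabla^2\mu(x,0)\theta+O(|\theta|^2)$, and $\widehat M_k^{-1}=I-\Delta_k+O(|\theta_k|+|\Delta_k|^2)$ we obtain
\begin{align*}
d_k(x)-d_k(z(x))={}&-\eps(x)-\la\Delta_k,A(x)-A(z(x))\ra\\
&+O\bigl((|\theta_k|+|\Delta_k|^2)\sqrt{\eps(x)}+|\theta_k|^2\bigr).
\end{align*}
Thus $d_k(x)\ge d_k(z(x))$ implies
\begin{equation}\label{near}
\begin{gathered}
\tfrac12\eps(x)+\la\Delta_k,A(x)-A(z(x))\ra\le C(|\theta_k|^2+|\Delta_k|^4),\\
\eps(x)\le C(|\theta_k|^2+|\Delta_k|^2).
\end{gathered}
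\end{equation}
Taking $x=X_{k+1}$ and using Step 1 and Lemma \ref{basic},
\begin{align*}
\la R_k^\perp,A_{k+1}-\overline A_{k+1}\ra
&\le-\tfrac k2\eps_{k+1}+Ck(|\theta_k|^2+|\Delta_k|^4)+C|\Pi R_k|\sqrt{\eps_{k+1}}\\
&\le C\bigl(k|\theta_k|^2+k|\Delta_k|^4+|\Pi R_k|^2/k\bigr)=O_*(1).
\end{align*}
Hence $|R_{k+1}^\perp|^2\le|R_k^\perp|^2+O_*(1)$, and $R_l=O_*(l^{1/2})$. Now (\ref{near}) gives $\eps_i=O_*(1/i)$, so that $\sum_{k<i\le l}\sqrt{\eps_i}=O_*(ml^{-1/2})$.

Put $n_j=\#\{k<i\le l:z(X_i)=z_j\}-m\xi^*(z_j)$. Up to $O_*(ml^{-1/2})$, the difference on the left of (\ref{aver}) is $\sum_jn_jT(z_j)$, and $R_l-R_k$ is $\sum_jn_jA(z_j)$. Linear independence of the $A(z_j)$ gives (\ref{aver}).

\smallskip\noindent\underline{Step 3.} We show (\ref{track}). By Step 2, (\ref{score}), and (\ref{incr}),
\[
(k+1)(\theta_{k+1}-\theta_k)=e_{k+1}a_{k+1}+O_*(k^{-1/2}).
\]
On the segment from $\theta_k$ to $\theta_{k+1}$, the $\theta$-gradient of $f_\theta^\trp(x)M^{-1}(\xi_{k+1},\theta)f_\theta(x)$ is $b(x)+O_*(k^{-1/2})$ by (B3) and (\ref{aver}), where
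\[
b(x)=2\nabla^2\mu(x,0)a(x)-2\int\bigl(a^\trp(x)a(y)\bigr)\nabla^2\mu(y,0)a(x)\,{\rm d}\xi^*(y).
\]
Changing first the design and then the parameter we get, uniformly in $x$,
\begin{multline}\label{onestep}
(k+1)d_{k+1}(x)-kd_k(x)\\
=\tr A(x)-\la A_{k+1}-I,A(x)\ra+e_{k+1}a_{k+1}^\trp b(x)+O_*(k^{-1/2}).
\end{multline}
For $k\ge N$ let $v_k(j)=\sup\{kd_k(x):z(x)=z_j\}$. By (\ref{near}), the suprema defining $v_k(j)$ and $v_{k+1}(j)$ may be restricted to a common set on which $\sup\eps=O_*(1/k)$. By (ND), $v_{k+1}(j)-v_k(j)$ therefore equals the right side of (\ref{onestep}) at $x=z_j$.

Choose a linear map $L_0$ with $\la L_0u,A(z_j)\ra=u^\trp b(z_j)$ for all $u$ and $j$, and put $L=\Pi L_0$. For $k\ge N$ let $V_k$ be the unique element of $\cE$ for which $\la V_k,A(z_j)\ra+v_k(j)$ does not depend on $j$. Put $V_k=0$ for $k<N$. Then $|V_k|\le Ck$ and
\begin{equation}\label{Vrec}
V_{k+1}-V_k=\overline A_{k+1}-I-L(S_{k+1}-S_k)+D_k,\qquad D_k=O_*\bigl((k+1)^{-1/2}\bigr).
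\end{equation}
For $k\ge N$ the index of $z(X_{k+1})$ maximizes $v_k$, so $\la V_k,\overline A_{k+1}-I\ra\le-c|V_k|$ by (\ref{cone}). Choose $N'\ge N$, $N'=O_*(1)$, such that $|D_k|\le c/2$ for $k\ge N'$. For fixed $l>N'$, the points $G_k=V_k-L(S_l-S_k)$, $N'\le k\le l$, have the bounded increments $\overline A_{k+1}-I+D_k$, and
\[
\la G_k,G_{k+1}-G_k\ra\le-\tfrac c2|G_k|+C|S_l-S_k|.
\]
If $c_0$ is small enough, Lemma \ref{drift} gives
\[
|V_l|\le C\Lambda_l+(CN'-cl/8)_+=C\Lambda_l+O_*\bigl(1/(l+1)\bigr).
\]
For $l\le N'$ this follows from $|V_l|\le Cl$. Summing (\ref{Vrec}) proves (\ref{track}).\eop

The two statistics of \cite[Theorem 3.2]{FGS} are, in the original coordinates,
\begin{equation}\label{stat}
\sqrt n\,\sigma^{-1}M_*^{1/2}(\LS_n-\thb)\qquad\mbox{and}\qquad\sqrt n\,\sigma^{-1}M^{1/2}(\xi_n,\LS_n)(\LS_n-\thb).
\end{equation}
In the present coordinates they equal $U_n/\sqrt n$, with $U_n=n\theta_n$ and $U_n=n\Gamma(\widehat M_n)\theta_n$ respectively. Here $\Gamma(M)=(M_*^{1/2}MM_*^{1/2})^{1/2}M_*^{-1/2}$ is formed with the original $M_*$. We put $U_0=0$.

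\begin{lemma}\label{lin}
Let $\beta=1/4$, or let $\beta=1/2$ and assume (ND). For both sequences $U_n$,
\[
U_l-U_k=S_l-S_k+O_*(m^{1/2}l^{-\beta}).
\]
\end{lemma}
\pf In either case $R_l-R_k=O_*(m^{1-\beta})$. By (\ref{score}), for $k\ge N$,
\[
U_k-S_k=\Gamma_k\,k\theta_k+\sum_{i\le k}r_i(\theta_k),
\]
where $\Gamma_k=H_k/k-\Delta_k$, with $\Gamma(\widehat M_k)-I$ added for the second sequence. The map $\Gamma$ is Lipschitz on $\{M\ge\lambda I\}$ and $\Gamma(I)=I$. Thus $\Gamma_k=O_*(k^{-\beta})$ and $U_k-S_k=O_*(k^{1/2-\beta})$, which settles the case $k<l/2$.

Let $k\ge l/2$. We have $l(\Delta_l-\Delta_k)=R_l-R_k-m\Delta_k$ and
$\widehat M_l-\widehat M_k=\Delta_l-\Delta_k+O(|\theta_l-\theta_k|+|\theta_l|m/l)$. Hence $\Gamma_l-\Gamma_k=O_*(m^{1-\beta}/l)$. By Lemma \ref{basic}(a) the increment of $\Gamma_kk\theta_k$ is $O_*(m^{1-\beta}l^{-1/2}+l^{-\beta}m^{1/2})$, and that of $\sum_{i\le k}r_i(\theta_k)$ is $O_*(m/l+m^{1/2}l^{-1/2})$. Both are $O_*(m^{1/2}l^{-\beta})$.\eop

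\noindent{\bf Remark.} Condition (SI) is used only through (\ref{sep}). The journal version of \cite{FGS} also treats models with $\mu(x,\theta)=G(f^\trp(x)\theta)$ and $f_\theta(x)=\psi(x,\theta)f(x)$, where $f$, $G'>0$, and $\psi>0$ are continuous. There $d_k(x)$ is within constant factors of $\la M_k^{-1},A(x)\ra$. So the left side of (\ref{reg}) is at least $c/(\lambda_k+\alpha)$ for all $k\ge\nst$, and the argument after (\ref{reg}) gives $M_k\ge cI$ from a nonrandom time on. The mean value theorem then gives (\ref{sep}). Hence Theorems \ref{lil} and \ref{main} hold for these models without (SI).\eop

\section{Rates of convergence of least squares estimators}
We begin with the rate in the consistency theorem.

\begin{theorem}\label{lil}
For every $q\ge1$, $\sup_n\E|\sqrt n(\LS_n-\thb)|^q<\infty$. Moreover,
\[
\limsup_{n\to\infty}\sqrt{\frac{n}{2\log\log n}}\ \bigl|M_*^{1/2}(\LS_n-\thb)\bigr|=\sigma\quad\mbox{a.s.}
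\]
\end{theorem}
\pf The moment bound is Lemma \ref{basic}(a). By parts (b), (c) and the Borel--Cantelli lemma, $M_n\to I$ and $n\theta_n-S_n=o(\sqrt n)$ a.s. Let $e_i'$ be $e_i{\bf1}(|e_i|\le i^{1/4})$ minus its conditional mean. Then $\sum|e_i-e_i'|<\infty$ a.s. For a unit vector $v$, the martingale $\sum_{i\le n}e_i'v^\trp a_i$ has increments $O(n^{1/4})$ and conditional variance $s_n^2\sim n$. Stout's law of the iterated logarithm \cite{Stout} requires a predictable bound $o(s_n/\sqrt{\log\log s_n^2})$ on the increments, so it gives $\limsup v^\trp S_n/\sqrt{2n\log\log n}=1$ a.s. Apply this on finer and finer finite nets of the unit sphere.\eop

Let $Z$ be standard normal in $\R^p$. For a random vector $W$ put
\[
\delta(W)=\sup_B|\Prob(W\in B)-\Prob(Z\in B)|,
\]
where $B$ runs through the convex Borel sets. We use two classical facts \cite[Sections 3 and 11]{BR}. There is $C_0\ge1$, depending only on $p$, such that for all $u>0$, all convex $B$, and a standard normal $Z'$ independent of $W$ and $Z$,
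\begin{gather}
\Prob\bigl({\rm dist}(Z,\partial B)\le u\bigr)\le C_0u,\label{shell}\\
\delta(W)\le C_0\sup_B|\Prob(W+uZ'\in B)-\Prob(Z+uZ'\in B)|+C_0u.\label{smooth}
\end{gather}

\begin{theorem}\label{main}
Let $W_n$ be either of the statistics (\ref{stat}).\\
(a) There is a constant $C$ such that $\delta(W_n)\le Cn^{-1/4}$ for all $n\ge\nst$.\\
(b) If (ND) holds and $\E(e_i^3|\cF_{i-1})$ is the same constant for all $i$, then there is a constant $C$ such that $\delta(W_n)\le Cn^{-1/2}$ for all $n\ge\nst$.
\end{theorem}
\pf Let $\beta=1/4$ in case (a) and $\beta=1/2$ in case (b). Put $\delta_i=\delta(U_i/\sqrt i)$ and $b_n=\max\{1,\max_{1\le i\le n}i^\beta\delta_i\}\le n^\beta$. We show that $b_n$ is bounded. Fix $n\ge16$ and put
\[
\eta=1/(2C_0),\qquad s=\lceil\eta^2b_n^2n^{1-2\beta}\rceil\in[1,n],\qquad t_i=n-i+s.
\]
Fix a convex Borel set $B$ with nonempty boundary. No constant below depends on $n$, $b_n$, or $B$. Define
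\[
\varphi(x,t)=\Prob(x+\sqrt tZ\in B),\qquad\omega(x,t)=\bigl(1+{\rm dist}(x,\partial B)/\sqrt t\,\bigr)^{-2}.
\]
Then $\partial_t\varphi=\frac12\tr\nabla^2\varphi$. With the Hermite tensors ${\rm He}_j$, which have mean zero for $j\ge1$,
\begin{equation}\label{herm}
\nabla^j\varphi(x,t)=t^{-j/2}\,\E\bigl[{\bf1}(x+\sqrt tZ\in B)\,{\rm He}_j(Z)\bigr].
\end{equation}
The indicator equals ${\bf1}(x\in B)$ when $\sqrt t|Z|<{\rm dist}(x,\partial B)$. So for $j\ge1$ and $t\le t'\le2t$,
\begin{equation}\label{der}
|\nabla^j\varphi(x,t')|\le C_jt^{-j/2}\omega(x,t),\qquad\omega(x+y,t)\le\omega(x,t)\bigl(1+|y|/\sqrt t\,\bigr)^2.
\end{equation}

Cut $[0,n]$ into blocks at the indices $i$ with $t_i\in\{s,2s,4s,\ldots\}$. For a block $[k,l]$ and $k\le i\le l$ write
\[
t=t_l,\qquad\zeta_i=U_k+S_i-S_k,\qquad\omega_i=\omega(\zeta_i,t).
\]
Then $l-k\le t\le2n$ and $t\le t_i\le2t$. If $t\le n/4$, then $k\ge n/2$. Whether or not $t\le n/4$, Lemma \ref{lin} gives
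\begin{equation}\label{close}
U_i-\zeta_i=O_*(t^{1/2}n^{-\beta}).
\end{equation}
There are three steps.

\smallskip\noindent\underline{Step 1.} Prove $\E\omega_i\le C\sqrt{t/n}$ and, in case (b),
\begin{equation}\label{weight}
\E\bigl[\omega_i\bigl(\Lambda_k+\Lambda_i+|S_i-S_k|/\sqrt t\,\bigr)\bigr]\le C\sqrt{t/n}.
\end{equation}
\underline{Step 2.} Prove that for a fixed tensor $\overline T$, which is zero in case (a),
\begin{multline}\label{block}
\Bigl|\E\varphi(U_l,t_l)-\E\varphi(U_k,t_k)-\sum_{k\le i<l}\E\la\nabla^3\varphi(U_i,t_i),\overline T\ra\Bigr|\\
\le Cn^{-\beta}\bigl((t/n)^{1/8}+t^{-1/2}\bigr).
\end{multline}
\underline{Step 3.} Sum over the blocks and deduce $b_n\le C+b_n/2$.

\smallskip\noindent\underline{Ad Step 1.} Since $\omega\le1$, we may suppose $t\le n/4$. The set $\{{\rm dist}(\cdot,\partial B)\le u\}$ is the difference of two nested convex sets. By (\ref{shell}) it contains $U_j$ with probability at most $C_0u/\sqrt j+2\delta_j$. Integrating in $u$ and using $\eta b_nn^{-\beta}\le\sqrt{s/n}$,
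\begin{equation}\label{anti}
\E\,\omega(U_j,t)\le C\sqrt{t/j}+2\delta_j\le C\sqrt{t/n}\qquad(n/4\le j\le n).
\end{equation}
By (\ref{der}) and the conditional moment bounds for $S_i-S_k$,
\[
\E\bigl[\omega_i(1+|S_i-S_k|/\sqrt t\,)\,\big|\,\cF_k\bigr]\le C\omega(U_k,t).
\]
This proves the first claim. By (\ref{close}), $\omega_i\le4\omega(U_i,t)$ outside a negligible event. So (\ref{weight}) follows once we show $\E[\omega(U_j,t)\Lambda_j]\le C\sqrt{t/n}$ for $n/2\le j\le n$.

The terms of $\Lambda_j$ with $h>\sqrt n$ contribute $O(n^{-1/2})$ by (\ref{plus}). For $h\le\sqrt n$, Lemma \ref{lin} gives $U_j-U_{j-h}=S_j-S_{j-h}+O_*(n^{-1/4})$. Outside a negligible event, therefore,
\[
\omega(U_j,t)\le\omega(U_{j-h},t)\,(2+|S_j-S_{j-h}|)^2.
\]
Given $\cF_{j-h}$, the mean of $(2+|S_j-S_{j-h}|)^2(|S_j-S_{j-h}|-c_0h)_+$ is at most $Ch^{-2}$. Now apply (\ref{anti}) at $j-h\ge n/4$ and sum over $h$.

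\smallskip\noindent\underline{Ad Step 2.} By Step 1, H\"older's inequality, and $\omega_i\le1$,
\begin{equation}\label{holder}
V=O_*(b)\quad\Longrightarrow\quad\E(\omega_i|V|)\le Cb\,(t/n)^{3/8}.
\end{equation}
In case (a) put $L=0$, and in case (b) take $L$ from Lemma \ref{nondeg}. The tensors
\[
T_i=\tfrac16\E(e_i^3|\cF_{i-1})\,a_i^{\otimes3}+\tfrac12(La_i)\otimes a_i
\]
are bounded and $\cF_{i-1}$-measurable. In case (b), $T_i=T(X_i)$ for a fixed polynomial $T$ in $a$, and we put $\overline T=\int T\,{\rm d}\xi^*$. Let
\[
Q_i=R_i-R_k-L(S_i-S_k),\quad P_i=\sum_{k<j\le i}(T_j-\overline T),\quad J_i=1+|Q_i|+|P_i|/\sqrt t.
\]
Write $\varphi_i,\nabla^j\varphi_i$ for the values at $(\zeta_i,t_i)$, and consider the corrected values
\[
\psi_i=\varphi_i-\tfrac12\la\nabla^2\varphi_i,Q_i\ra-\la\nabla^3\varphi_i,P_i\ra.
\]
Let $k\le i<l$, $\E_i=\E(\cdot|\cF_i)$, $a=a_{i+1}$, and $e=e_{i+1}$. Then $\zeta_{i+1}=\zeta_i+ea$, $t_{i+1}=t_i-1$, and $Q_{i+1}=Q_i+A_{i+1}-I-eLa$, while $P_{i+1}$ is $\cF_i$-measurable. Taylor's formula, the heat equation, (\ref{der}), and (A2) give
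\begin{align*}
\E_i\varphi_{i+1}&=\varphi_i+\tfrac12\la\nabla^2\varphi_i,A_{i+1}-I\ra+\tfrac16\E_i(e^3)\la\nabla^3\varphi_i,a^{\otimes3}\ra,\\
\E_i\la\nabla^2\varphi_{i+1},Q_{i+1}\ra&=\la\nabla^2\varphi_i,Q_i+A_{i+1}-I\ra-\la\nabla^3\varphi_i,(La)\otimes a\ra,\\
\E_i\la\nabla^3\varphi_{i+1},P_{i+1}\ra&=\la\nabla^3\varphi_i,P_i+T_{i+1}-\overline T\ra,
\end{align*}
up to errors $O(t^{-2}\omega_i)$, $O(t^{-2}\omega_i(1+|Q_i|))$, and $O(t^{-5/2}\omega_i(1+|P_i|))$ respectively. The terms involving $X_{i+1}$ cancel in $\E_i\psi_{i+1}$, which leaves
\[
\E_i\psi_{i+1}-\psi_i=\la\nabla^3\varphi_i,\overline T\ra+O(t^{-2}\omega_iJ_i).
\]
Also $\psi_k=\varphi(U_k,t_k)$ and $|\psi_l-\varphi_l|\le Ct^{-1}\omega_lJ_l$. By (\ref{der}), (\ref{close}), and (\ref{holder}),
\[
\E|\nabla^j\varphi(U_i,t_i)-\nabla^j\varphi_i|\le Ct^{-j/2}n^{-\beta}(t/n)^{3/8}\qquad(j=0,3).
\]
So the left side of (\ref{block}) is at most
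\[
Ct^{-1}\max_{k\le i\le l}\E(\omega_iJ_i)+Cn^{-\beta}(t/n)^{3/8}.
\]
In case (a), Lemma \ref{window} and $|P_i|\le Ct$ give $J_i=O_*(t^{3/4})$. By (\ref{holder}) the first term is at most $Ct^{-1/4}(t/n)^{3/8}=Cn^{-1/4}(t/n)^{1/8}$. In case (b), Lemma \ref{nondeg} gives
\[
J_i\le C\bigl(\Lambda_k+\Lambda_i+|S_i-S_k|/\sqrt t\,\bigr)+O_*(tn^{-1/2}).
\]
By (\ref{weight}) and (\ref{holder}) the first term is then at most $Cn^{-1/2}(t^{-1/2}+(t/n)^{3/8})$. This proves (\ref{block}).

\smallskip\noindent\underline{Ad Step 3.} The values of $t$ form a geometric progression in $[1,2n]$, so the right sides of (\ref{block}) sum to at most $Cn^{-\beta}$. In case (b) the third derivatives remain. Each term with $i<n/2$ is $O(n^{-3/2})$. For $i\ge n/2$ we use $\E\nabla^3\varphi(\sqrt iZ,t_i)=\nabla^3\varphi(0,n+s)=O(n^{-3/2})$. Translates of $B$ are convex, so (\ref{herm}) gives
\[
|\E\nabla^3\varphi(U_i,t_i)|\le Cn^{-3/2}+C\delta_it_i^{-3/2}.
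\]
The sum over $i<n$ is at most $Cn^{-1/2}(1+b_ns^{-1/2})\le Cn^{-1/2}$, because $\sqrt s\ge\eta b_n$. In both cases
\[
|\E\varphi(U_n,s)-\varphi(0,n+s)|\le Cn^{-\beta}.
\]
Apply (\ref{smooth}) with $u=\sqrt{s/n}\le\eta b_nn^{-\beta}+n^{-1/2}$. It yields $n^\beta\delta_n\le C+b_n/2$ for all $n\ge16$. Since $b_n$ is nondecreasing, $b_n\le C+b_n/2$.\eop

\noindent{\bf Remarks.} 1. The order in (b) is optimal. For $p=1$, a one-point region, $\mu=\theta\in[-2,2]$, $\thb=0$, and independent errors $\pm1$, the estimator is a sample mean with atoms of order $n^{-1/2}$.

2. The linear independence in (ND) is automatic when $\xi^*$ has $p$ support points. Suppose that $d<p$ off the support. Then the inequality in (ND) holds if $\cX$ is finite. It also holds on an interval if $f_{\thb}$ is $C^2$, $\nabla^2\mu(\cdot,\thb)$ is Lipschitz, and $d'$, $d''$ do not both vanish at a support point.

For example, let $\mu=\vartheta_1e^{-\vartheta_2x}$ on $[0,b]$, with positive parameters and $\overline\vartheta_2b>1$. Then (SI) holds. In the variable $u=\overline\vartheta_2x$, the uniform design on $u\in\{0,1\}$ has $d=2e^{-2u}((1-u)^2+e^2u^2)$, with derivative $4e^{-2u}(1-u)((e^2+1)u-2)$. So this design is optimal and (ND) holds.\eop

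Finally, the exponent in (a) cannot be improved.

\begin{theorem}\label{sharp}
There is a model with $p=2$ and independent standard normal errors, satisfying (B1)--(B3) and (SI), in which both statistics (\ref{stat}) satisfy $n^\gamma\delta(W_n)\to\infty$ for every $\gamma>1/4$.
\end{theorem}
\pf Let $\cX=\{-1\}\cup[0,\frac13]$, $\Theta=[-\frac12,\frac12]^2$, $\thb=0$, and $g(x)=1/\log(1/x)$ with $g(0)=0$. For $\theta=(\vartheta_1,\vartheta_2)^\trp$ put
\[
\mu(-1,\theta)=\sqrt2\,\vartheta_1,\qquad\mu(x,\theta)=\sqrt2\bigl(\vartheta_1x+\vartheta_2(1-x^2)+\tfrac12\vartheta_2^2g(x)\bigr)\quad(x\ge0),
\]
and $f_\theta=\nabla\mu$. We have $0\le g<1$ and $xg'=g^2$. The ratio $x/(1-x^2+\vartheta_2g)$ has a positive denominator, and its derivative has the sign of $1+x^2+\vartheta_2(g-g^2)>0$. So the values of $f_\theta$ at any two distinct points are linearly independent. As $\mu(x,\theta)-\mu(x,\theta')=f_{(\theta+\theta')/2}^\trp(x)(\theta-\theta')$, this gives (SI). The uniform design on $\{-1,0\}$ has information matrix $I$. It is optimal because $\eps(-1)=0$ and $\eps(x)=2x^2(1-x^2)\ge0$ for $x\ge0$.

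We show that the first coordinate of $W_n$ is biased. Superscripts denote coordinates. By Lemma \ref{basic} and $\widehat M_n^{1/2}=I+\Delta_n/2+O_*(n^{-1/2})$,
\[
U_n=S_n-\iota R_nS_n/n+O_*(1),
\]
where $\iota=1$ for the first statistic and $\iota=1/2$ for the second. Condition (ND) holds with the Hessian term omitted, so Step 1 of Lemma \ref{nondeg} gives $R_n^{11}-R_n^{22}=O_*(\sqrt n)$. As $\tr R_n=O_*(\sqrt n)$, also $R_n^{11}=O_*(\sqrt n)$. Thus
\begin{equation}\label{bias}
\E W_n^1=-\iota\,n^{-3/2}\,\E(R_n^{12}S_n^2)+O(n^{-1/2}).
\end{equation}

Put $x_k=\max(X_k,0)$, let $\tau_k$ be the second coordinate of $\theta_k$, and write $\widehat M_k^{-1}=\bigl(\begin{smallmatrix}u_k&-v_k\\-v_k&w_k\end{smallmatrix}\bigr)$. The entries of $f_\theta$ are nonnegative, so $v_k\ge0$. The numbers $u_k-1$, $w_k-1$, $v_k$, $\tau_k$ are $O_*(k^{-1/4})$, so outside negligible events they are as small as we wish. For $x\ge0$,
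\[
\tfrac12d_k(x)=u_kx^2-2v_kx\,y(x)+w_ky(x)^2,\qquad y(x)=1-x^2+\tau_kg(x).
\]
Outside those events it follows that
\begin{gather}
d_k(x)-d_k(0)\le-x^2+C(\tau_k)_+,\label{ex1}\\
d_k'(x)\ge2\tau_kg'(x)-C(x+v_k)\qquad(\tau_k>0,\ x>0).\label{ex2}
\end{gather}
By (\ref{ex1}), $x_{k+1}^2\le C(\tau_k)_+$. So $x_{k+1}=O_*(k^{-1/4})$, and $x_{k+1}\tau_k\ge0$ outside negligible events. Since $x_{k+1}$ is $\cF_k$-measurable and $S_k^2=k\tau_k+O_*(k^{1/4})$,
\begin{equation}\label{sum}
\E(R_n^{12}S_n^2)=\sum_{k<n}\E\bigl[2x_{k+1}(1-x_{k+1}^2)S_k^2\bigr]\ge\sum_{k<n}k\,\E\bigl[x_{k+1}(\tau_k)_+\bigr]-Cn.
\end{equation}

Let $\alpha\in(0,\frac12)$ and $K>0$. Call an index $k\in[(1-\alpha)n,n)$ \emph{good} if (\ref{ex1}) and (\ref{ex2}) hold and
\[
X_{k+1}\ge0,\qquad\tau_k\ge n^{-1/2},\qquad x_{k+1}+v_k\le Kn^{-1/4}.
\]
The derivative $g'(x)=1/(x\log^2x)$ tends to infinity at $0$. So for large $n$ and good $k$, the point $x_{k+1}$ is an interior maximum of $d_k$. Then (\ref{ex2}) gives $g'(x_{k+1})\le CKn^{1/4}$, and hence $x_{k+1}\ge c_Kn^{-1/4}/\log^2n$.

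It remains to count the good indices. We have $A^{22}(-1)=0$ and $A^{22}\le2$. By Lemma \ref{window}, at least $\alpha n/2-O_*(n^{3/4})$ indices of the window therefore have $X_{k+1}\ge0$. By Theorem \ref{main}(a), $\Prob(\tau_n\ge2n^{-1/2})$ has a limit $\pi_0>0$. For $k$ in the window, Chebyshev's inequality gives
\[
\Prob(|\tau_k-\tau_n|>n^{-1/2})\le C\alpha,\qquad\Prob(x_{k+1}+v_k>Kn^{-1/4})\le C/K^2,
\]
with $C$ independent of $\alpha$ and $K$. So the expected number of good indices is at least $\alpha n(\pi_0/2-C\alpha-C/K^2-o(1))$. This is at least $cn$ if $\alpha$ is small and $K$ is large.

Now (\ref{sum}) and (\ref{bias}) give $\E W_n^1\le-cn^{-1/4}/\log^2n$ for large $n$. On the other hand $W_n=O_*(1)$. Integrating the difference of the distribution functions of $W_n^1$ and $Z^1$ gives $|\E W_n^1|\le2n^\epsilon\delta(W_n)+O(1/n)$ for every $\epsilon>0$. The theorem follows.\eop

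\noindent{\bf Remark.} With $g(x)$ as the design variable the example is infinitely differentiable in all its arguments. So smoothness alone cannot replace (ND). The example also shows that the Hessian term in (ND) cannot be omitted.\eop

\end{document}
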